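# Pull Again or Stop: How Many Transmissions Does a Query Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination requests status updates over a channel with i.i.d. bounded delays and uses them at query instants that it knows in advance. This is the setting of the Pull-or-Wait (PoW) problem of Ildiz, Yavascan, Uysal, and Kartal. We ask how much freshness is lost when only a few requests per query are allowed. For a single query, let $J_k$ be the largest reduction of the expected age penalty that $k$ requests can achieve. For every such delay distribution and every continuous nondecreasing penalty, we prove that

$$J_{k+1}\le\Big[1+\Big(2\cos\frac{\pi}{k+2}\Big)^{-(k+2)}\Big]J_k .$$

Over this class, the constant is best possible for every $k$. We then consider any finite sequence of known queries, and periodic queries with any period. An average budget of $\beta>7$ requests per query loses at most $2^{7-\beta}$ times the variation of the penalty over the range of the delay. The order $2^{-\beta}$ cannot be improved, even for the linear penalty and widely spaced queries. For the time average age, the corresponding worst-case loss decays no faster than $1/\beta$.

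**Index Terms:** Age of information, energy efficiency, pull-based communication, query age of information, transmission budget, update or wait.

## I. Introduction

Many Internet of Things applications depend on battery-powered sensors that report to a remote destination. The freshness of the reports is commonly measured by the *age of information* (AoI), which is the time since the newest delivered update was generated [1]. In the *Update-or-Wait* (UoW) problem [2], a source times its transmissions over a random-delay channel so that the time average age is small.

Often the destination reads its data only at certain query instants. Ildiz, Yavascan, Uysal, and Kartal [3] formulated the *Pull-or-Wait* (PoW) problem for this situation, with the age at the queries (QAoI) as the objective. They solved it for a single query, and for periodic queries whose period exceeds four times the largest delay. Their simulations suggest that pulling also saves a good deal of energy.

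Their solution, however, treats requests as free. If the delay lies in $[B_L,B_U]$, their structural results allow about $3B_U/B_L$ requests per query, which can be arbitrarily large. The following example shows why more than one request may be wanted.

*Example 1: The delay is 1 ms or 4 ms with equal probability, and the query is far in the future. A single request is best placed 4 ms before the query, which gives age 4. With two requests, the destination can pull 5 ms ahead and again 1 ms ahead. The age is then 1 or 5, with mean 3. A short dynamic program shows that further requests do not help.*

An early request insures against the failure of a later one. It may also occupy the channel when the later one is due. This paper addresses two questions about this conflict. How much can one more request be worth? How many requests per query suffice for every channel and every penalty? Our contributions, all for i.i.d. delays in $[B_L,B_U]$ and known query times, are as follows.

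- For a single query, the $(k+1)$th request is worth at most $\rho_k=(2\cos\frac{\pi}{k+2})^{-(k+2)}$ times the first $k$ together. This is the exact worst case over delay distributions and penalties (Theorem 1). Consequently, one request secures half of the achievable reduction in penalty, and four requests secure 93% (Corollary 1).
- For an arbitrary finite sequence of queries, an average budget of $\beta>7$ requests per query loses at most $2^{7-\beta}[g(B_U)-g(B_L)]$ per query, where $g$ is the penalty function (Theorem 2). The queries may be so close that one packet blocks several of them.
- The same bound holds in the long run for every query period. A lower bound of order $2^{-\beta}B_U$ holds for the linear penalty and a suitable delay distribution (Theorem 3). Thus $\log_2(1/\epsilon)+O(1)$ requests per query are sufficient, and in the worst case necessary, to come within $\epsilon B_U$ of the optimal QAoI.
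- For Lipschitz penalties and a query at least $4B_U$ away, we bound the error of the quantization method of [3] independently of $B_L$ (Corollary 2).

Section II reviews related work, and Section III gives the model. Section IV treats a single query, and Section V treats sequences of queries. Section VI evaluates the constants, and Section VII lists open questions. The longer proofs are in the appendices.

## II. Related Work

Surveys of AoI and related metrics are given in [1] and [4]. For time average penalties, optimal sampling under a rate constraint is solved by threshold policies in [2] and [5]. For QAoI, resource constraints have been studied on slotted unreliable channels. An energy-limited sensor is considered in [6] and [7], and sampling and transmission budgets are handled by linear programming in [8]. These works characterize or compute a policy for a given instance. We know of no earlier bound on the cost of a transmission budget in the PoW problem that is uniform over delay distributions.

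The closest work is [3]. We take from it the model and the single query problem. It compares PoW with UoW under a common power constraint, but it does not estimate how the PoW optimum depends on that constraint. Its solution for periodic queries needs a period $T>4B_U$, so that the queries decouple. Our upper bounds need no decoupling.

Some of our tools come from other areas. When failures are rare and blocking is ignored, the cost of a request schedule is approximately a sum of products of a lead time and a tail probability. Such sums are the expected costs in online bidding [9] and linear search [10]. Doubling and second-order linear recurrences are standard there, and we borrow both. Identity (5) below is a Monge-type property, whose use for paths with a limited number of links goes back to [11]. The weighted mean argument in Lemma 3 is the duality of geometric programming [12]. The additional difficulty here is that a policy adapts to the observed delays, so it is a decision tree and not a sequence. Our main step is to obtain inequalities that hold along individual branches of this tree.

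## III. System Model and Problem Definition

Update $j\ge1$ is requested and generated at time $R_j$, and it is delivered at $D_j=R_j+Y_j$. The delays $Y_j$ are i.i.d. copies of a random variable $Y$ with values in $[B_L,B_U]$, where $0<B_L\le B_U<\infty$. At time $D_0=0$ the channel is idle, and the destination holds an update generated at a fixed time $R_0\le0$. The age is

$$\Delta(t)=t-\max\{R_j:D_j\le t\}.$$

A policy chooses $R_{j+1}\in[D_j,\infty]$ using $Y_1,\dots,Y_j$ and private randomness. The choice $\infty$ means that it stops. In contrast to [3], we put no cap on the waiting time, since a cap would force transmissions. Let $N(t)$ be the number of requests in $[0,t]$.

The penalty $g:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. We write

$$\Gamma=g(B_U)-g(B_L).$$

Query times are deterministic and known to the destination.

**Definition 1.** For a single query at $Q>0$, let $h_k$ be the minimum of $E[g(\Delta(Q))]$ over policies that never make more than $k$ requests. The *gain of $k$ requests* is $J_k=h_0-h_k$. The unconstrained values are $h_\infty$ and $J_\infty$.

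Here $h_0=g(Q-R_0)$, and $h_\infty$ is the optimum of the single query problem of [3].

**Definition 2.** For queries $0<Q_1\le\dots\le Q_n$ and a budget $\beta\in[0,\infty]$, let

$$H(\beta)=\inf\Big\{\frac1n\sum_{l=1}^nE[g(\Delta(Q_l))]\;:\;E[N(Q_n)]\le\beta n\Big\}.\tag{1}$$

For periodic queries $Q_l=lT$, let

$$\bar h(\beta)=\inf\Big\{\limsup_{n\to\infty}\frac1n\sum_{l=1}^nE[g(\Delta(Q_l))]\;:\;\limsup_{n\to\infty}\frac{E[N(Q_n)]}{n}\le\beta\Big\}.\tag{2}$$

The optimum of the PoW problem is $\bar h_{opt}=\bar h(\infty)$.

## IV. Problem Formulation and Analysis

We first set up a dynamic program that covers both one query and many. We then solve an extremal problem for monotone sequences and apply it to the single query problem.

### A. The Effect of Skipping a Request

For each query $Q$, define

$$q_Q(r)=\Pr(Y\le Q-r),\qquad p_Q(r)=1-q_Q(r),\qquad u_Q(r)=-g\big((Q-r)^+\big),$$

with $q_Q(\infty)=0$. The function $q_Q$ is nonincreasing, and $u_Q$ is nondecreasing. On every sample path,

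$$g(\Delta(Q))=g(Q-R_0)-\sum_{j\ge1}\mathbf 1\{D_j\le Q\}\,[u_Q(R_j)-u_Q(R_{j-1})].$$

Since $Y_j$ is independent of $(R_{j-1},R_j)$, the indicator can be replaced by $q_Q(R_j)$ under the expectation.

Let each request have a price $\lambda\ge0$. Put $V_0=0$. For $m\ge1$, put $F_m(a,\infty)=0$ and

$$F_m(a,r)=\sum_Qq_Q(r)[u_Q(r)-u_Q(a)]-\lambda+E[V_{m-1}(r,r+Y)],\qquad a\le r\le Q_n,\tag{3}$$

$$V_m(a,s)=\max_{r\in[s,Q_n]\cup\{\infty\}}F_m(a,r),\qquad a\le s.\tag{4}$$

Thus $V_m(a,s)\ge0$ is nonincreasing in $s$ and vanishes for $s>Q_n$.

**Lemma 1.** *The maximum in (4) is attained by a Borel function of $(a,s)$. Suppose that the channel becomes idle at time $s$ and the newest update was generated at time $a$. Then $V_m(a,s)$ is the largest expected reduction of the total penalty, net of prices, that at most $m$ further requests can achieve.*

**Proof.** Each $q_Q$ is upper semicontinuous, and it multiplies a continuous nonnegative function in (3). Suppose that $V_{m-1}$ is bounded and upper semicontinuous on the relevant domain $a\ge R_0$. Then so is $F_m$, by Fatou's lemma. Regard $\infty$ as an isolated point, so that the action space is compact and the constraint set is closed. Maximizing an upper semicontinuous function under these conditions preserves upper semicontinuity and admits a Borel maximizer [13, Proposition 7.33]. The second claim follows by backward induction. ∎

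The argument $a$ enters (3) only through the first sum. Hence

$$F_m(a,r)=F_m(a',r)+\sum_Qq_Q(r)[u_Q(a')-u_Q(a)],\qquad a\le a'\le r.\tag{5}$$

The next lemma bounds the value that remains available if a request at $r$ is skipped.

**Lemma 2.** *Let $m\ge1$, $a\le r\le Q_n$, and $s\ge r$. If $r'$ attains $V_m(r,s)$, then*

$$V_m(a,r)\ge V_m(r,r)+\sum_Qq_Q(r')[u_Q(r)-u_Q(a)].$$

**Proof.** The value $V_m(r,r)$ is attained at some $r^*\le r'$. Indeed, a maximizer larger than $r'$ is feasible for $V_m(r,s)$, and then $r'$ is a maximizer too. Now use $V_m(a,r)\ge F_m(a,r^*)$, identity (5), and $q_Q(r^*)\ge q_Q(r')$. ∎

The lemma holds for every $s$, and therefore for every outcome of the delay. This will let us follow a single branch of an adaptive policy.

### B. An Extremal Problem for Monotone Sequences

For sequences $x$ and $y$, define

$$\Lambda_i(x,y)=x_{i+1}y_i-x_iy_i-x_{i+1}y_{i+1}.$$

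Fix $k\ge1$, and put

$$\omega=\frac{\pi}{k+2},\qquad\kappa=2\cos\omega,\qquad\sigma_j=\frac{\sin j\omega}{\sin\omega},\qquad\rho_k=\kappa^{-(k+2)}.$$

For $1\le i\le k+1$, define

$$x_i^*=\kappa^{i-k-2}\sigma_{i-1},\qquad y_i^*=\kappa^{-i}\sigma_{i+1},\qquad\theta_i=\frac{\sigma_{i-1}}{\kappa\sigma_i}.\tag{6}$$

Then $x_1^*=y_{k+1}^*=\theta_1=0$ and $x_{k+1}^*=y_1^*=\theta_{k+1}=1$. The identities $\sigma_{i-1}+\sigma_{i+1}=\kappa\sigma_i$ and $\sigma_{i+1}^2-\sigma_i\sigma_{i+2}=1$ give, for $1\le i\le k$,

$$\Lambda_i(x^*,y^*)=\rho_k,\qquad\frac{x_i^*}{x_{i+1}^*}=\theta_i,\qquad\frac{y_{i+1}^*}{y_i^*}=1-\theta_{i+1}.\tag{7}$$

In particular, $\theta_{i+1}-\theta_i=\rho_k/(x_{i+1}^*y_i^*)>0$. So $\theta$ and $x^*$ increase, and $y^*$ decreases.

**Lemma 3.** *Let $x$ be a finite nondecreasing sequence in $[0,1]$, and let $y$ be a nonincreasing sequence in $[0,\bar y]$. If $\Lambda_i(x,y)\ge\ell>0$ for $k$ distinct indices $i$, then $\ell\le\rho_k\bar y$.*

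**Proof.** Let the indices be $i_1<\dots<i_k$. Put

$$a_j=x_{i_j}/x_{i_j+1},\qquad b_j=y_{i_j+1}/y_{i_j},\qquad e_j=1-a_j-b_j.$$

The denominators and $e_j$ are positive because $\Lambda_{i_j}>0$. By monotonicity,

$$\ell\le e_j\,x_{i_j+1}\,y_{i_j}\le\bar y\,e_j\prod_{l>j}a_l\prod_{l<j}b_l.\tag{8}$$

Raise (8) to the power $\theta_{j+1}-\theta_j$ and multiply over $j$. With $0^0=1$, this gives

$$\ell\le\bar y\prod_{j=1}^ka_j^{\theta_j}\,e_j^{\theta_{j+1}-\theta_j}\,b_j^{1-\theta_{j+1}}.\tag{9}$$

In each factor, both the bases and the exponents sum to one. By the weighted AM–GM inequality, the factor is largest when each base equals its exponent. By (7), this is the case for $(x^*,y^*)$. For that pair, (8) and hence (9) are equalities with $\ell=\rho_k$ and $\bar y=1$. So the maximum of the product in (9) is $\rho_k$. ∎

**Lemma 4.** *For $k\ge1$, we have $\rho_k\ge2^{-k-2}$ and $1/\rho_{k+1}\ge2/\rho_k+2$. For $k\ge2$, we have $\rho_k\le2^{-k}$.*

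**Proof.** The first bound holds because $\kappa<2$. Let $\psi(z)=z\ln\cos(\pi/z)$ for $z\ge3$. Then $\psi'(z)=\int_0^{\pi/z}t\sec^2t\,dt\ge\pi^2/(2z^2)$, so

$$\frac{\rho_k}{\rho_{k+1}}=2e^{\psi(k+3)-\psi(k+2)}\ge2+\frac{\pi^2}{(k+2)(k+3)}.$$

Since $\rho_2=1/4$, the last bound follows. For $k\ge3$, the second bound now follows from $2^k\pi^2\ge2(k+2)(k+3)$. For $k=1,2$, it follows from $1/\rho_1=1$, $1/\rho_2=4$, and $1/\rho_3>11$. ∎

### C. The Value of One More Request

**Theorem 1.** *In the single query problem,*

$$J_{k+1}\le(1+\rho_k)J_k\qquad\text{for every }k\ge1.$$

*Conversely, for every $k\ge1$ and $\epsilon\in(0,1)$, there is an instance with $k+1$ possible delay values and a suitable penalty for which $J_{k+1}\ge(1+(1-\epsilon)\rho_k)J_k>0$.*

**Proof.** The instance for the converse is constructed in Appendix A. For the inequality, take $\lambda=0$, drop the subscript $Q$, and assume that $\ell=J_{k+1}-J_k>0$. We follow an optimal policy with $k+1$ requests along a branch on which the extra request stays valuable.

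Start from $r_0=R_0$ and $s_0=0$. For $1\le i\le k+1$, given $(r_{i-1},s_{i-1})$, define

$$c_i=V_{k+2-i}(r_{i-1},s_{i-1}),\qquad\eta_i=c_i-V_{k+1-i}(r_{i-1},s_{i-1}).$$

Let $r_i$ attain $c_i$, and write $q_i=q(r_i)$, $p_i=1-q_i$, and $d_i=u(r_i)-u(r_{i-1})$. We have $c_1=J_{k+1}$ and $\eta_1=\ell$. Whenever $\eta_i>0$, we have $c_i>0$, and so $r_i\le Q$ and $q_i>0$.

Let $i\le k$ and $m=k+1-i$. Then

$$\eta_i\le F_{m+1}(r_{i-1},r_i)-F_m(r_{i-1},r_i)=E\big[(V_m-V_{m-1})(r_i,r_i+Y)\big].$$

The integrand vanishes when $r_i+Y>Q$. So we can choose $s_i\in[r_i,Q]$ such that $q_i\eta_{i+1}\ge\eta_i$. This defines the branch. With $w_i=q_1\cdots q_{i-1}$, it satisfies

$$w_ic_i\ge w_i\eta_i\ge\ell,\qquad1\le i\le k+1.\tag{10}$$

Again let $i\le k$ and $m=k+1-i$, and put $v=V_m(r_i,r_i)\ge c_{i+1}$. Equation (3) and Lemma 2 give, respectively,

$$c_i\le q_i(d_i+v),\qquad c_i-\eta_i\ge V_m(r_{i-1},r_i)\ge v+q_{i+1}d_i.$$

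Multiply the second inequality by $q_i$, eliminate $q_id_i$ by the first, and use $v\ge c_{i+1}$. We obtain

$$(p_{i+1}-p_i)c_i-p_{i+1}q_ic_{i+1}\ge q_i\eta_i.\tag{11}$$

Put $y_i=w_ic_i-\ell$, which is nonnegative by (10). By (10) and (11),

$$\Lambda_i(p,y)=w_i\big[(p_{i+1}-p_i)c_i-p_{i+1}q_ic_{i+1}\big]+p_i\ell\ge q_i\ell+p_i\ell=\ell.$$

The sequence $p$ is nondecreasing. The sequence $y$ decreases because $\Lambda_i>0$, and $y_1=J_k$. Lemma 3 gives $\ell\le\rho_kJ_k$. ∎

We next compare $k$ requests with an unlimited number.

**Corollary 1.** *In the single query problem, $J_\infty\le2J_1$, and $J_\infty\le(1+2\rho_k)J_k$ for every $k\ge1$. No factor smaller than $1+\rho_k$ holds for all instances.*

**Proof.** The last claim follows from Theorem 1. Since $B_L>0$, we have $J_\infty=J_k$ for large $k$. Lemma 4 gives $(1+2\rho_{k+1})(1+\rho_k)\le1+2\rho_k$, so the second claim follows from Theorem 1 by downward induction.

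For the first claim, add a constant to $u$ so that $u(R_0)=0$. Then $q(r)u(r)\le J_1$ for $r\ge0$. We show by induction on $m$ that

$$u(a)+V_m(a,s)\le J_1\big(1+1/q(a)\big)\qquad\text{if }0\le a\le s\text{ and }q(a)>0.$$

This is clear if $V_m(a,s)=0$. Otherwise the maximizer $r$ has $q(r)>0$, and the induction hypothesis gives

$$u(a)+F_m(a,r)\le p(r)u(a)+J_1(1+q(r)).$$

The right side is at most $J_1(1+1/q(a))$, which completes the induction. The same display with $a=R_0$ gives $J_m\le2J_1$. ∎

The algorithm of [3] rounds the delays up to multiples of $\delta=Q/L$ and solves the rounded problem. Call the resulting optimum $h^{upp}$. The convergence proof in [3] shifts requests by a number of grid steps of order $B_U/B_L$. Corollary 1 removes this dependence on $B_L$.

**Corollary 2.** *If $g$ is $K$-Lipschitz, $Q\ge4B_U$, and $L\ge20$, then*

$$h^{upp}\le h_\infty+K(Q-R_0)\frac{3+\log_2L}{L}.$$

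**Proof.** Let $k=\lceil\log_2L\rceil$, so that $k\delta\le Q/4\le Q-3B_U$. For $Q>3B_U$, some optimal policy makes no request before $Q-3B_U$ [3, Corollary 2]. Apply Corollary 1 with that instant as the time origin. This gives a policy $\pi$ with at most $k$ requests, none before $Q-3B_U$. Its penalty exceeds $h_\infty$ by at most $2\rho_kK(Q-R_0)\le2K(Q-R_0)/L$.

On the rounded channel, simulate $\pi$ by drawing each true delay from its conditional distribution given the observed rounded delay. Issue the $j$th request at $R_j-(k-j+1)\delta$. It arrives by $D_j-(k-j)\delta$, so the next request is feasible. Every update arrives no later than under $\pi$ and is older by at most $k\delta$. This adds at most $Kk\delta$ to the penalty. ∎

## V. The Loss from a Transmission Budget Decays Exponentially

When queries are close together, one slow packet can block several of them, and Theorem 1 cannot be applied to each query separately. We instead put a price on requests and charge every request of an optimal policy to the queries that justify it.

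### A. Arbitrary Sequence of Queries

**Proposition 1.** *For any queries $Q_1\le\dots\le Q_n$ and any $\lambda>0$, some policy minimizing $E[\sum_lg(\Delta(Q_l))+\lambda N(Q_n)]$ satisfies*

$$\frac{E[N(Q_n)]}{n}\le\nu(\lambda):=6+\log_2\max\{2,\Gamma/\lambda\}.$$

**Proof.** On each sample path we assign a number $\ell_{Q,i}$ to every query $Q$ and request $i$, such that $\sum_Q\ell_{Q,i}\ge\lambda$. For a fixed query, we set aside at most five requests on average. By Lemma 3, the $m$th largest of the remaining numbers is at most $\rho_m\Gamma$. Appendix B gives the details. ∎

**Theorem 2.** *For every finite sequence of known queries and every $\beta>7$,*

$$H(\beta)\le H(\infty)+2^{7-\beta}\,\Gamma.$$

**Proof.** Let $\Phi(\lambda)$ be the minimum in Proposition 1 divided by $n$, so that $\Phi(0)=H(\infty)$. Since $N(Q_n)$ is bounded, $\Phi$ is Lipschitz. Using the policy that is optimal at price $\mu$ at slightly higher prices shows that $\Phi'(\mu)\le\nu(\mu)$ almost everywhere.

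Policies can be mixed at time zero, so $H$ is convex and nonincreasing. Let $-\lambda\le0$ be a subgradient of $H$ at $\beta$. A policy that uses $\beta'$ requests per query has penalty at least $H(\beta)-\lambda(\beta'-\beta)$. Hence $H(\beta)+\lambda\beta\le\Phi(\lambda)$. With $\mu_0=2^{6-\beta}\Gamma\le\Gamma/2$, we obtain

$$H(\beta)-H(\infty)\le\int_0^\infty(\nu(\mu)-\beta)^+d\mu=\int_0^{\mu_0}\log_2\frac{\mu_0}{\mu}\,d\mu=\frac{\mu_0}{\ln2}\le2^{7-\beta}\Gamma.\qquad∎$$

### B. Periodic Sequence of Queries

The bound of Theorem 2 does not depend on $n$, and it carries over to the long-run problem. There its order is optimal.

**Theorem 3.** *Let the queries be periodic with period $T$.*

*(i) For every $T>0$ and $\beta>7$, we have $\bar h(\beta)\le\bar h_{opt}+2^{7-\beta}\Gamma$.*

*(ii) There is an absolute constant $c>0$ with the following property. For every finite $\beta\ge0$, there is a finitely supported delay distribution such that, for $g(t)=t$ and every $T>4B_U$,*

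$$\bar h(\beta)\ge\bar h_{opt}+c\,2^{-\beta}B_U.$$

**Proof.** Part (i) follows by applying Theorem 2 to long blocks of queries, as shown in Appendix C. Part (ii) uses the sequences (6) as tail probabilities and delay values, as shown in Appendix D. ∎

The UoW problem has no such guarantee. With $\beta$ transmissions per $T$ time units, the time average age is at least $T/(2\beta)$, by the Cauchy–Schwarz inequality applied to the gaps between deliveries. Without a budget, the zero-wait policy achieves $E[Y]+E[Y^2]/(2E[Y])$. This is $O(\epsilon B_U)$ if $Y=B_U$ with probability $\epsilon^2$ and $Y=\epsilon B_U$ otherwise. So the worst-case loss in time average age is at least $T/(2\beta)$.

## VI. Numerical Results

Table I evaluates Theorem 1 and Corollary 1. The second row is a lower bound on $J_k/J_\infty$ for all instances, rounded down. The third row is $1/(1+\rho_k)$, rounded up, which no universal guarantee can exceed.

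**Table I: Share of the optimal gain secured by $k$ requests**

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\rho_k$ | 1 | 1/4 | 0.0902 | 1/27 | 0.0162 | 0.0074 | 0.0034 |
| Guaranteed share (%) | 50 | 66.6 | 84.7 | 93.1 | 96.8 | 98.5 | 99.3 |
| Limit on any guarantee (%) | 50 | 80 | 91.8 | 96.5 | 98.5 | 99.3 | 99.7 |

These percentages refer to the reduction from the no-request penalty $h_0$. They are not ratios of the ages themselves. They are most informative for bounded penalties, such as the error in estimating a stationary process.

## VII. Conclusions and Future Directions

We determined the exact worst-case value of one more request in the single query problem. For periodic queries, we showed that the worst-case loss from a budget of $\beta$ requests per query has order $2^{-\beta}$. The upper bound holds for any known query times and does not involve the ratio $B_U/B_L$. This gives a distribution-independent form of the energy efficiency observed numerically in [3].

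For $k\ge2$, we have located the supremum of $J_\infty/J_k$ only between $1+\rho_k$ and $1+2\rho_k$, and its exact value is open. The constants in Theorems 2 and 3 are not optimized. It would also be useful to know whether exponential decay persists when the delays have memory, or when queries are announced only a short time ahead.

## Appendix A: Proof of the Converse in Theorem 1

*Construction.* Put $\ell=(1-\epsilon)\rho_k$. For $1\le i\le k+1$, let $p_i=(1-\epsilon)x_i^*$ and $C_i=y_i^*+\ell$. Let $p_{k+2}=1$ and $C_{k+2}=0$. Define

$$q_i=1-p_i,\quad w_i=\prod_{j<i}q_j,\quad c_i=\frac{C_i}{w_i},\quad d_i=\frac{C_i-C_{i+1}}{w_{i+1}}>0,\quad u_i=\sum_{j=1}^id_j,$$

where $d_i$ and $u_i$ are defined for $i\le k+1$, and $u_0=0$. Then $c_i=q_i(d_i+c_{i+1})$. Moreover, for $1\le i\le k+1$,

$$w_i(c_i-c_{i+1}-q_{i+1}d_i)=\frac{(p_{i+1}-p_i)C_i-p_{i+1}C_{i+1}}{q_i}=\ell.\tag{12}$$

For $i\le k$, the numerator is $\Lambda_i(p,y^*)-p_i\ell=q_i\ell$ by (7). For $i=k+1$, it is $q_iC_{k+1}=q_i\ell$.

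Let $Q=1$, $R_0=0$, and $t_i=4^{-i}$. Let $\Pr(Y=t_i)=p_{i+1}-p_i$ for $1\le i\le k+1$. Choose a penalty $g$ that equals $u_{k+1}-u_i$ on $[t_i,2t_i]$ for $0\le i\le k+1$.

*The gain of $k+1$ requests.* Request at $Q-2t_1,\dots,Q-2t_{k+1}$ until a packet misses the query. The $i$th request succeeds with probability $q_i$. In that case its delay is at most $t_i$, so the next request is feasible. Hence $J_{k+1}\ge\sum_iw_{i+1}d_i=C_1=1+\ell$.

*The gain of $k$ requests.* Say that a request at $r$ has level $i$ if $Q-r\in[t_i,t_{i-1})$. It succeeds with probability $q_i$, and holding its update at the query is worth at most $u_i$. Requests outside levels $1,\dots,k+1$ are useless.

Relax the problem by awarding $u_i$ and allowing any nondecreasing sequence of levels, with the first failure ending the process. An optimal policy for this finite problem is a fixed list of levels, and repeating a level does not help. It therefore suffices to bound the value of an increasing list that omits some level.

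Let $j$ be the largest omitted level. Let $i$ be the largest listed level below $j$, or $0$ if there is none. The listed levels below $j$ all succeed with some probability $w\ge w_j$. By (12), inserting $j$ raises the value by

$$w\big[c_j-c_{j+1}-q_{j+1}d_j+(q_j-q_{j+1})(u_{j-1}-u_i)\big]\ge\ell.$$

Repeated insertion leads to the full list, whose value is $1+\ell$. Hence $J_k\le1$. Finally, $J_k\ge u_1>0$. ∎

## Appendix B: Proof of Proposition 1

Since $B_L>0$, the functions $F_m(a,r)$ and $V_m(a,s)$ for $r,s\ge0$ do not depend on $m$ once $m$ is large. Denote them by $F$ and $V$, and use the optimal policy given by Lemma 1.

Fix a sample path with requests $r_1<\dots<r_N$. Put $r_0=R_0$ and $r_{N+1}=\infty$. Each $r_i$ maximizes $F(r_{i-1},\cdot)$ over all feasible times from $r_i$ onward. Write

$$q_{Q,i}=q_Q(r_i),\quad p_{Q,i}=1-q_{Q,i},\quad d_{Q,i}=u_Q(r_i)-u_Q(r_{i-1}),\quad c_{Q,i}=\sum_{j=i}^Nq_{Q,j+1}d_{Q,j}.$$

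We first bound from below the value that is lost when the channel stays busy.

**Lemma 5.** *For $1\le i\le N$ and every $s\ge r_i$,*

$$V(r_i,r_i)-V(r_i,s)\ge\sum_{Q<s}c_{Q,i+1}.$$

**Proof.** Let $r\ge s$ attain $V(r_i,s)$, and let $m\le N$ be the largest index with $r_m\le r$. If $Q<s$, then $q_Q(r)=0$, and $q_{Q,j+1}=0$ for all $j\ge m$. In particular, the right side vanishes if $m\le i+1$.

Suppose that $m>i+1$. For $i<j\le m$, put $e_j=F(r_{j-1},r_j)-F(r_{j-1},r)\ge0$. For $i<j<m$, the optimality of $r_j$ and identity (5) give

$$\begin{aligned}e_j&\ge F(r_{j-1},r_{j+1})-F(r_{j-1},r)\\&=e_{j+1}+\sum_Q\big(q_{Q,j+1}-q_Q(r)\big)d_{Q,j}\\&\ge e_{j+1}+\sum_{Q<s}q_{Q,j+1}d_{Q,j}.\end{aligned}$$

Sum over $j$ and use $V(r_i,r_i)-V(r_i,s)\ge e_{i+1}$. ∎

*Charging requests to queries.* Since $F(r_{i-1},r_i)=V(r_{i-1},r_i)$, equation (3) and Lemma 2 give

$$\sum_Qq_{Q,i}d_{Q,i}-\lambda+E[V(r_i,r_i+Y)]\ge V(r_i,r_i)+\sum_Qq_{Q,i+1}d_{Q,i}.$$

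Here the path is fixed, and the expectation is over an independent copy $Y$ of the delay. Apply Lemma 5 with $s=r_i+Y$, and note that $\Pr(Q<r_i+Y)=p_{Q,i}$. We obtain

$$\sum_Q\ell_{Q,i}\ge\lambda,\qquad\text{where}\quad\ell_{Q,i}=(p_{Q,i+1}-p_{Q,i})d_{Q,i}-p_{Q,i}c_{Q,i+1}.$$

Consequently,

$$N\le\sum_Q\sum_{i=1}^N\min\{1,\ell_{Q,i}^+/\lambda\}.\tag{13}$$

*The charge to one query.* Fix $Q$ and drop it from the subscripts. Only indices with $\ell_i>0$ contribute to (13), and these satisfy $p_i<p_{i+1}$. We set aside three groups of indices.

1. Indices with $1/2<p_i<1$. Their expected number is at most two, because
$$E\sum_ip_Q(R_i)\mathbf 1\{R_i\le Q\}=E\sum_i\mathbf 1\{R_i\le Q<D_i\}\le1.$$
2. The index, if any, with $p_i\le1/2<p_{i+1}$.
3. The first two indices with $p_{i+1}>0$.

Every remaining contributing index has $p_{i+1}\le1/2$ and $p_{i-1}>0$. The latter implies $Q-r_{i-1}<B_U$. Also, $q_{j+1}>0$ implies $Q-r_j\ge B_L$. Telescoping the $d_j$ therefore gives $c_i\le\Gamma$.

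Consider the range from the first remaining index to one past the last. On this range, $x_i=p_i/q_i$ is nondecreasing in $[0,1]$, and $c_i$ is nonincreasing in $[0,\Gamma]$. Since $c_i=c_{i+1}+q_{i+1}d_i$, every remaining index satisfies

$$\Lambda_i(x,c)=\ell_i/q_i\ge\ell_i.$$

By Lemma 3, the $m$th largest remaining $\ell_i$ is at most $\rho_m\Gamma$.

Put $z=\log_2\max\{2,\Gamma/\lambda\}\ge1$. By Lemma 4, the remaining indices contribute at most

$$\sum_{m\ge1}\min\{1,2^{z-m}\}=\lfloor z\rfloor+2^{z-\lfloor z\rfloor}\le z+1.$$

Taking expectations in (13) gives $E[N]\le n(5+z+1)$. ∎

## Appendix C: Proof of Theorem 3(i)

Let $H_n$ denote (1) for the queries $T,\dots,nT$ and initial age $2B_U$. Put $C=(1+2B_U/T)\,g(4B_U)$.

Take any policy for the original initial age, and run it from initial age $2B_U$. If its first request is at time $B_U$ or later, add a request at time $0$. From time $2B_U$ onward, the age is no larger than in the original system. Before that time, it is at most $4B_U$. The total penalty thus increases by at most $C$, and so

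$$\limsup_{n\to\infty}H_n(\infty)\le\bar h_{opt}.\tag{14}$$

Let $n$ be so large that $\beta-1/n>7$ and $nT>2B_U$. Choose a policy with budget $\beta-1/n$ whose penalty is within $1/n$ of $H_n(\beta-1/n)$. Replace all its requests from time $nT-2B_U$ onward by a single request, made at the first idle instant from that time onward.

This packet arrives by $nT$, and no later than the first replaced packet would have arrived. Until it arrives, the ages are unchanged. From then until $nT$, they are at most $2B_U$. So the change adds at most one request and at most $C$ to the total penalty. It leaves the channel idle at $nT$, with age at most $2B_U$.

Repeat the modified policy in every block of $n$ queries. The first block does not affect the long-run averages. The budget $\beta$ is met, and Theorem 2 gives

$$\bar h(\beta)\le H_n(\infty)+2^{7-\beta+1/n}\Gamma+(C+1)/n.$$

Let $n\to\infty$ and use (14). ∎

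## Appendix D: Proof of Theorem 3(ii)

Fix $k\ge2$, and write $x,y,\rho$ for $x^*,y^*,\rho_k$. Then $\sqrt2\le\kappa<2$. All constants in $O(\cdot)$ are absolute.

*The delay distribution.* Put $t_i=y_{i+1}$ for $0\le i<k$, and $t_k=\rho$. Let

$$\Pr(Y=t_i)=x_{i+1}-x_i,\qquad1\le i\le k.$$

Then $\Pr(Y>t_i)=x_i$, $t_0=1$, and $B_U=t_1=1-\kappa^{-2}\in[1/2,3/4]$. We have $\theta_3=1/\sigma_3\ge1/3$ and $t_k/t_{k-1}=\kappa^{-2}$. So (7) gives $t_{i+1}\le\frac23t_i$ for $1\le i<k$. Since $\sigma_{k+2-j}=\sigma_j\le j$, we also have, for $0\le m<k$,

$$x_{k-m}=O\big((m+1)\kappa^{-m}\big),\qquad t_{k-m},\,y_{k-m}=O\big((m+1)\rho\kappa^m\big).\tag{15}$$

Put $W=\sum_{l=1}^kx_ly_l$.

*An unconstrained policy.* We show that $\bar h_{opt}\le W+O(\rho)$. For $1\le i<k$, let $j(i)=\lceil(i+k)/2\rceil$. Define the lead times

$$\tau_k=t_k,\qquad\tau_i=t_i+\tau_{j(i)}.$$

Downward induction gives $\tau_i\le3t_i$ and $\tau_i-\tau_{i+1}\ge t_i-t_{i+1}\ge t_i/3$.

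For each query $Q$, make the first request at $Q-\tau_1$. Call a request at $Q-\tau_i$ *good* if its delay is at most $t_i$. After a good request with $i<k$, request at $Q-\tau_{i+1}$ if the channel is idle by then. Otherwise request at $Q-\tau_{j(i)}$, when the channel is certainly idle. Stop after a request that is not good or has index $k$. This uses the channel only within $[Q-3B_U,Q+B_U]$, so it can be repeated for every query.

The first request is always good. Let $I$ be the index of the last good request, so that $\Delta(Q)\le\tau_I$. For $i=k-m<k$,

$$\Pr(I=i)\le x_{i+1}+b_ix_{j(i)},\qquad\text{where }b_i=\Pr(Y>t_i/3).$$

Since $(2/3)^3<1/3$, we have $b_i\le x_{\min\{i+3,k+1\}}=O((m+1)\kappa^{-m})$. Therefore

$$E[\Delta(Q)]\le\rho+\sum_{i=1}^{k-1}\big[x_{i+1}t_i+3x_{i+1}t_{j(i)}+3b_ix_{j(i)}t_i\big].$$

The first terms in the brackets sum to $W$. Since $k-j(i)=\lfloor m/2\rfloor$, (15) shows that the other two terms are $O(\rho(m+1)^3\kappa^{-m/2})$. Summing over $m$ gives

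$$\bar h_{opt}\le W+O(\rho).\tag{16}$$

*A lower bound for every policy.* For $0\le i\le k$, define

$$S_i=\sum_{l=i+1}^k(x_ly_l+\rho),\qquad S_i'=S_i-\sum_{l=i+1}^kx_lS_l.$$

By (7), for $i<l\le k$,

$$x_{l+1}y_{l+1}+\rho=(x_{l+1}-x_l)y_l\le(x_{l+1}-x_l)y_{i+1}.$$

Summing over $i<l<j$, and over $i<l\le k$, gives

$$S_i\le\rho+x_jy_{i+1}+S_j\quad(i<j\le k),\qquad S_i\le y_{i+1}.\tag{17}$$

Fix a query $Q$. An update generated at $r$ has level $j\in\{1,\dots,k\}$ if $Q-r\in[t_j,t_{j-1})$, and level $0$ if $Q-r\ge1$. An update with $Q-r<t_k$ cannot arrive in time. Charge $\rho$ for each request of positive level.

We claim that, once an update of level $i$ has arrived by time $Q$, the expected sum of $\Delta(Q)$ and the later charges is at least $S_i'$. We use induction on the largest possible number of remaining requests.

If no further update arrives in time, the age is at least $t_i\ge y_{i+1}\ge S_i'$. Together with the induction hypothesis, this covers stopping, requesting too late, and requesting again at level $i$. A request of level $j>i$ fails with probability $x_j$. By (17) and $S_j'\le S_j$, its expected cost is at least

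$$\rho+x_jy_{i+1}+(1-x_j)S_j'\ge S_i-\sum_{l=j}^kx_lS_l\ge S_i'.$$

This proves the claim.

Since $T>4B_U\ge2$, the initial update has level $0$ for every query, and no request has positive level for two queries. Averaging the claim over the queries gives $\bar h(\beta)+\rho\beta\ge S_0'$. By (15), $S_{k-m}=O(\rho(m+1)^3)$, and hence $\sum_lx_lS_l=O(\rho)$. Thus

$$\bar h(\beta)\ge W+\rho(k-\beta)-O(\rho).\tag{18}$$

By (16) and (18), there is an absolute constant $C_0\ge1$ such that $\bar h(\beta)-\bar h_{opt}\ge\rho_k(k-\beta-C_0)$. Take $k=\lceil\beta+C_0\rceil+1$. Lemma 4 and $B_U\le1$ give

$$\bar h(\beta)-\bar h_{opt}\ge\rho_k\ge2^{-C_0-4}\,2^{-\beta}B_U.\qquad∎$$

## References

[1] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[2] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

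[3] M. E. Ildiz, O. T. Yavascan, E. Uysal, and O. T. Kartal, "Pull or wait: How to optimize query age of information," arXiv:2111.02309, 2021.

[4] S. Liyanaarachchi and S. Ulukus, "Timeliness: A metric whose time has come," arXiv:2612.39811.

[5] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," *J. Commun. Netw.*, vol. 21, no. 3, 2019.

[6] J. Holm, A. E. Kalør, F. Chiariotti, B. Soret, S. K. Jensen, T. B. Pedersen, and P. Popovski, "Freshness on demand: Optimizing age of information for the query process," arXiv:2011.00917, 2020.

[7] F. Chiariotti, J. Holm, A. E. Kalør, B. Soret, S. K. Jensen, T. B. Pedersen, and P. Popovski, "Query age of information: Freshness in pull-based communication," *IEEE Trans. Commun.*, vol. 70, no. 3, 2022.

[8] A. Zakeri, M. Moltafet, M. Leinonen, and M. Codreanu, "Query-age-optimal scheduling under sampling and transmission constraints," arXiv:2209.11689, 2022.

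[9] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, 2008.

[10] A. Beck and D. J. Newman, "Yet more on the linear search problem," *Israel J. Math.*, vol. 8, 1970.

[11] A. Aggarwal, B. Schieber, and T. Tokuyama, "Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications," *Discrete Comput. Geom.*, vol. 12, 1994.

[12] R. J. Duffin, E. L. Peterson, and C. Zener, *Geometric Programming: Theory and Application*. Wiley, 1967.

[13] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.
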